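# Sharp Limits to the Accuracy of Approximate Bayesian Computation under Stable Stochastic Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast approximate Bayesian computation (ABC) can learn the persistence of volatility when log-volatility has negatively skewed stable innovations of index $\alpha\in(1,2)$. Return shocks are Gaussian, and all four parameters are unknown within a compact set. With $T$ observations, the exact posterior for persistence contracts at rate $T^{-1/\alpha}$. Suppose that the ABC discrepancy is insensitive to perturbations of the returns of size $e^{-L}$, where $\ln T\le L\le T^\lambda$ and $\lambda<1/\alpha$, and that the acceptance probability is at least a fixed power of $1/T$. Then, outside a negligible set of tolerances, ABC cannot improve on the rate $T^{-1/2}L^{\alpha/2-1}$, however many summaries it uses. Four summaries attain this bound. For the GARCH auxiliary score, with a well-conditioned weighting matrix and a small tolerance, there is no exceptional set, and the ABC and exact posteriors are asymptotically singular. A composite auxiliary likelihood with a closed-form maximizer recovers the rate $T^{-1/\alpha}$.

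## 1 Introduction

Approximate Bayesian computation (ABC) keeps those prior draws whose simulated data resemble the observations. Its accuracy therefore depends on how resemblance is measured. For state space models, Martin, McCabe, Frazier, Maneesoonthorn and Robert (2019) measure it through the maximizer or score of a tractable auxiliary likelihood, and give conditions for Bayesian consistency. They also suggest, explicitly as a heuristic, that a good auxiliary model gives summaries that are nearly asymptotically sufficient. One of their examples pairs a GARCH(1,1) auxiliary model with a stochastic volatility model whose state has stable innovations. We ask how far consistency can be strengthened in that example.

Existing rate theory mostly starts from a given summary. Frazier *et al.* (2018) and Li and Fearnhead (2018) deduce the behaviour of ABC from that of the summary, and Lawless *et al.* (2023) allow its components to converge at different rates. Bernton *et al.* (2019) give upper bounds for ABC with the Wasserstein distance, and Nguyen (2026) obtains minimax rates in two nonparametric problems. Turning to losses, Bansal *et al.* (2026) bound the mutual information that an accurate summary must carry. Dean *et al.* (2014) show that, in regular hidden Markov models, ABC noise of size $\varepsilon$ costs only $O(\varepsilon^2)$ in Fisher information.

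The stable volatility model is not regular. When a stable autoregression is observed directly, its coefficient can be estimated at rate $T^{-1/\alpha}$ (Davis *et al.*, 1992; Andrews *et al.*, 2009). We show that this rate survives when the autoregression is a latent log-variance. The extra information, however, sits in returns that are exponentially close to zero.

Our main result is a lower bound on the spread of the ABC posterior that depends on the discrepancy only through its modulus of continuity and its acceptance probabilities. A matching construction shows that the bound is sharp. Under the conditions of Sections 2 and 3, the best rates for persistence are as follows.

| Method | Best rate |
|---|---|
| ABC, Hölder discrepancy with constant polynomial in $T$ | $T^{-1/2}(\ln T)^{\alpha/2-1}$ |
| ABC, insensitive at scale $e^{-L}$, with $\ln T\le L\le T^\lambda$, $\lambda<1/\alpha$ | $T^{-1/2}L^{\alpha/2-1}$ |
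| Exact posterior, or ABC with unrestricted summaries | $T^{-1/\alpha}$ |

The lower bounds in the first two rows assume a polynomial acceptance probability and exclude a negligible set of tolerances. The first row covers the GARCH score, sample moments and Wasserstein distances between returns. All of these lose a power of $T$. We know of no earlier sharp bound over such a class of discrepancies.

Section 2 sets out the model. Section 3 states the lower bound, the constructions and the exact benchmark. Section 4 treats the GARCH score, and Section 5 concludes. Proofs are in the Appendix.

## 2 ABC in the stable volatility model

### 2.1 The model

A series of returns $\mathbf z=(z_1,\dots,z_T)$ has law $P_\phi$, with $\phi=(\mu,\rho,\sigma,\alpha)$, if
$$z_t=e^{h_t/2}w_t,\qquad h_t=\mu+\rho h_{t-1}+\sigma v_t,\tag{1}$$
where $h_t$ is stationary and $\{w_t\}$, $\{v_t\}$ are independent i.i.d. sequences. We take $w_t\sim N(0,1)$. The innovation $v_t$ is standard $\alpha$-stable with skewness $-1$, so that
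$$\mathbb Ee^{sv_t}=\exp(c_\alpha s^\alpha)\quad(\operatorname{Re}s\ge0),\qquad c_\alpha=-1/\cos(\pi\alpha/2)>0\tag{2}$$
(Samorodnitsky and Taqqu, 1994, Section 1.2). This is the model in Section 4.4 of Martin *et al.*, with Gaussian return shocks. The observed series $\mathbf r$ has law $P_{\phi_0}$. We write $\xi_t=\ln w_t^2$ and $Y_t=\ln z_t^2=h_t+\xi_t$.

**Assumption A:**

**(A1)** $\Phi$ is a product of compact intervals in $\mathbb R\times(0,1)\times(0,\infty)\times(1,2)$, and $\phi_0$ is an interior point. The range of $\rho$ is $[\rho_-,\rho_+]$.

**(A2)** The prior $\Pi$ has a density on $\Phi$ that is bounded above and away from zero.

**(A3)** The sequence $L=L_T$ satisfies $\ln T\le L\le T^\lambda$, for a fixed $\lambda\in(0,1/\alpha_0)$.

Under (A3), fix $\alpha_*\in(\alpha_0,1/\lambda)$ and put $\Phi_*=\{\phi\in\Phi:\alpha\le\alpha_*\}$. When $L=O(\ln T)$ we take $\lambda=1/4$ and $\alpha_*=2$, so that $\Phi_*=\Phi$.

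### 2.2 Discrepancies and their depth

A discrepancy is a measurable function $D:\mathbb R^T\to[0,\infty)$ of the simulated series. It may depend on $\mathbf r$ in any way. The usual choice is $D(\mathbf z)=d\{\eta(\mathbf z),\eta(\mathbf r)\}$ for a summary $\eta$. Given $\mathbf r$, the acceptance probability and the ABC posterior are
$$Z(\varepsilon)=\int_\Phi P_\phi(D\le\varepsilon)\,\Pi(d\phi),\qquad \Pi_\varepsilon(B)=\frac1{Z(\varepsilon)}\int_BP_\phi(D\le\varepsilon)\,\Pi(d\phi).$$
Define the modulus
$$\omega_D(L)=\sup\{|D(\mathbf z)-D(\mathbf z')|:\ \mathbf z,\mathbf z'\in[-T,T]^T,\ \|\mathbf z-\mathbf z'\|_\infty\le e^{-L}\}.$$
A procedure with tolerance $\varepsilon_T$ has *depth* $L$ if $\omega_D(L)\ln T=o(\varepsilon_T)$. Such a procedure effectively cannot distinguish log-variances far below $-L$.

We call $D$ *polynomially smooth* if, for fixed $K,\gamma>0$,
$$|D(\mathbf z)-D(\mathbf z')|\le T^K\|\mathbf z-\mathbf z'\|_\infty^\gamma$$
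whenever $\mathbf z,\mathbf z'\in[-T,T]^T$ and $\|\mathbf z-\mathbf z'\|_\infty\le1$.

## 3 The accuracy of ABC: Theory

### 3.1 A lower bound for every discrepancy

Let
$$\delta_T(L,\alpha)=T^{-1/2}L^{\alpha/2-1},\qquad B_T(u)=\{\phi\in\Phi_*:|\rho-\rho_0|\le u\,\delta_T(L,\alpha)\}.$$

**Theorem 1.** *Let Assumption A hold and fix $A>0$. There are $C$ and $T_0$ such that, for all $T\ge T_0$, all discrepancies $D$, all $u>0$ and all $\varepsilon$ with $Z(\varepsilon)>0$,*
$$\Pi_\varepsilon\{B_T(u)\}\le Cu\,\frac{Z(\varepsilon+2\omega_D(L))+T^{-A}}{Z(\varepsilon)}.\tag{3}$$

**Corollary 1.** *In the setting of Theorem 1, consider the tolerances for which $Z(\varepsilon)\ge T^{-A}$.*

*(i) Except on a set of tolerances of Lebesgue measure at most $2A\,\omega_D(L)\log_2T$, we have $\Pi_\varepsilon\{B_T(u)\}\le3Cu$ for all $u>0$.*

*(ii) Let $D$ be polynomially smooth and fix $k>0$. There is a constant $C'$ such that, for large $T$ and except on a set of tolerances of measure at most $T^{-k}$,*
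$$\Pi_\varepsilon\{|\rho-\rho_0|\le u\,T^{-1/2}(\ln T)^{\alpha/2-1}\}\le C'u\quad\text{for all }u>0.\tag{4}$$

**Remark 1:** The constants do not depend on the observed data or on the number of summaries. Part (ii) applies to distances between sample moments, sample quantiles or autocovariances of absolute returns. It also applies to Wasserstein distances between empirical laws of lagged returns, and to any learned summary with a polynomial Lipschitz constant.

**Remark 2:** The rate has a simple explanation. The log-variance makes about $TL^{-\alpha}$ excursions to depth $L$. Each decays geometrically and supplies information of order $L^2$ about $\rho$, for a total of $TL^{2-\alpha}$. The proof must also show that conditioning on acceptance, which is a rare and arbitrary event, cannot concentrate the posterior further.

### 3.2 Attaining the bound

Random measures $\Pi_T$ on $\Phi$ *contract at rate* $\delta_T$ if, for every $M_T\to\infty$,
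$$\Pi_T\{|\rho-\rho_0|>M_T\delta_T\ \text{ or }\ \|\phi-\phi_0\|>M_TT^{-1/2}\}\to0$$
in $P_{\phi_0}$-probability.

Three of our four summaries are ordinary moments. Let $\hat b(\mathbf z)=T^{-1}\sum_t(|z_t|,z_t^2,z_t^4)$, with mean $b(\phi)$. By (2),
$$\Lambda(s):=\ln\mathbb Ee^{sh_t}=ms+\kappa s^\alpha,\qquad m=\frac\mu{1-\rho},\quad\kappa=\frac{c_\alpha\sigma^\alpha}{1-\rho^\alpha}.$$
Since $\mathbb E|z_t|^{2s}=e^{\Lambda(s)}\mathbb E|w_t|^{2s}$, the vector $b$ determines $\Lambda(1/2)$, $\Lambda(1)$ and $\Lambda(2)$. These give
$$2^\alpha=\frac{\Lambda(2)-2\Lambda(1)}{\Lambda(1)-2\Lambda(1/2)},\qquad\kappa=\frac{\Lambda(2)-2\Lambda(1)}{2^\alpha-2},\qquad m=\Lambda(1)-\kappa.\tag{5}$$
Moreover, $\ln\mathbb Ez_t^2z_{t-1}^2=2m+\kappa\{1-\rho^\alpha+(1+\rho)^\alpha\}$ has a positive derivative in $\rho$ at fixed $(m,\kappa,\alpha)$.

The maps $\phi\mapsto(b,\rho)$ and $\phi\mapsto(b,\mathbb Ez_t^2z_{t-1}^2)$ thus have smooth inverses, and are bi-Lipschitz on $\Phi$. Extend the inverse of the second to a Lipschitz map $\mathbb R^4\to\Phi$. Applying it to the four sample moments defines a pilot estimator $\tilde\phi$, with last coordinate $\tilde\alpha$.

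Given an estimator $\hat\rho$ and a rate function $\delta_T(\alpha)$, use the summary $\eta=(\hat b,\hat\rho)$ and the discrepancy
$$D(\mathbf z)^2=T\|\hat b(\mathbf z)-\hat b(\mathbf r)\|^2+\frac{\{\hat\rho(\mathbf z)-\hat\rho(\mathbf r)\}^2}{\delta_T(\tilde\alpha(\mathbf r))^2}.\tag{6}$$

**Construction I (unrestricted depth).** Take the composite Gaussian auxiliary log-likelihood
$$L_a(\mathbf z;\beta)=-\tfrac12\sum_{t=1}^T\{(|z_t|-\beta_1)^2+(z_t^2-\beta_2)^2+(z_t^4-\beta_3)^2\}-\tfrac12\sum_{t=2}^T(1+Y_{t-1}^2)(Y_t-\beta_4Y_{t-1})^2.$$
Its maximizer is $(\hat b,\hat\rho)$, where
$$\hat\rho=\frac{\sum_{t=2}^T(Y_{t-1}+Y_{t-1}^3)Y_t}{\sum_{t=2}^T(Y_{t-1}^2+Y_{t-1}^4)}.\tag{7}$$
Set $\delta_T(\alpha)=T^{-1/\alpha}$. The weights favour the deepest excursions, where measurement error matters least.

**Construction II (depth of order $L$).** Fix $q\ge4/(1-\lambda\alpha_*)$ and let $a=1/(4q)$. Fix a smooth $W:\mathbb R\to[0,1]$ that is supported in $[-1,-1/2]$ and equals one on $[-0.9,-0.6]$. Put
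$$Q(\beta)=\sum_{t=2}^TW(Y_{t-1}/L)\,|z_t|^{2a}|z_{t-1}|^{-2a\beta},\qquad G(\phi)=\mathbb E_\phi Q(\rho),$$
and
$$\hat\rho=\sup\{\beta\in[\rho_-,\rho_+]:Q(\beta)\le G(\tilde\phi)\},\tag{8}$$
with $\hat\rho=\rho_-$ if the set is empty. Set $\delta_T(\alpha)=\delta_T(L,\alpha)$.

**Theorem 2.** *Assume (A1) and (A2), and for Construction II also (A3). For each construction there is a constant $\varepsilon_*$ such that the ABC posterior based on (6) contracts at rate $\delta_T(\alpha_0)$, uniformly over $\varepsilon\in[\varepsilon_*,2\varepsilon_*]$. For some $c>0$, $Z(\varepsilon_*)\ge cT^{-3/2}\delta_T(\alpha_0)$ with probability tending to one.*

*In Construction II, for large $T$,*
$$|D(\mathbf z)-D(\mathbf z')|\le e^{8L}\|\mathbf z-\mathbf z'\|_\infty^{2a}\tag{9}$$
*whenever $\mathbf z,\mathbf z'\in[-T,T]^T$ and $\|\mathbf z-\mathbf z'\|_\infty\le1$. The procedure therefore has depth $5L/a$, and it is polynomially smooth when $L=\ln T$.*

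**Remark 3:** Theorems 1 and 2 match, including the logarithmic factors. Suppose that a procedure has depth $O(L)$ and $Z(\varepsilon_T)\ge T^{-A}$. If it contracted at a rate $o\{\delta_T(L,\alpha_0)\}$ uniformly over $[\varepsilon_T,2\varepsilon_T]$, then $\Pi_\varepsilon\{B_T(u_T)\}$ would tend to one throughout that interval, for some $u_T\to0$. Corollary 1(i) rules this out for all but a vanishing proportion of the interval.

### 3.3 The exact posterior

Write $\theta=(\mu,\sigma,\alpha)$.

**Theorem 3.** *Under (A1) and (A2), the exact posterior contracts at rate $T^{-1/\alpha_0}$. Moreover, for all $\phi,\phi'\in\Phi$,*
$$\|P_\phi-P_{\phi'}\|_{TV}\le C\{T^{1/\alpha}|\rho-\rho'|+T^{1/2}\|\theta-\theta'\|\}.\tag{10}$$

By (10), values of $\rho$ at distance $o(T^{-1/\alpha_0})$ from $\rho_0$ cannot be distinguished from it. No method therefore improves on this rate locally uniformly. Construction I attains it with one summary per parameter and a polynomial number of simulations.

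## 4 A case study: the GARCH auxiliary score

The auxiliary variance and the average Gaussian score are
$$x_t=\beta_1+\beta_2z_{t-1}^2+\beta_3x_{t-1},\qquad S(\mathbf z;\beta)=\frac1{2T}\sum_{t=1}^T\Big(\frac{z_t^2}{x_t}-1\Big)\frac{\partial_\beta x_t}{x_t},$$
where $x_1$ is a fixed positive constant. Score-based ABC uses $D^2=S(\mathbf z;\hat\beta)^\top\Sigma S(\mathbf z;\hat\beta)$, with $\hat\beta$ and $\Sigma$ computed from $\mathbf r$. For this discrepancy the exceptional set in Corollary 1 can be removed.

**Theorem 4.** *Assume (A1) and (A2), and fix $A>0$. Let $\hat\beta$ lie in a fixed compact subset of $\{\beta_1>0,\ \beta_2\ge0,\ 0\le\beta_3<1\}$. Let $\Sigma$ be symmetric, with eigenvalues in a fixed compact subset of $(0,\infty)$. There are $\varepsilon_0>0$ and $C'$ such that, for large $T$, the bound (4) holds for every $\varepsilon\le\varepsilon_0$ with $Z(\varepsilon)\ge T^{-A}$.*

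*If these conditions on $\hat\beta$, $\Sigma$ and $\varepsilon$ hold with probability tending to one, the total variation distance between the ABC and exact marginal posteriors of $\rho$ tends to one in probability.*

**Remark 4:** No identification condition or pseudo-true value is needed. The theorem is compatible with Bayesian consistency. It shows that, in this model, consistency of GARCH score-based ABC cannot be strengthened to agreement with the exact posterior, or even to agreement of rates.

## 5 Conclusions and discussion

In the stable volatility model, the accuracy of ABC is limited by the sensitivity of its summaries near zero. Adding polynomially smooth summaries cannot remove the limit, whereas the single statistic (7) does.

This has a practical counterpart. The rate $T^{-1/\alpha}$ relies on returns far smaller than recorded prices can resolve. The familiar transformation $\ln(z_t^2+c)$ (Kim *et al.*, 1998) is $c^{-1/2}$-Lipschitz, so Theorem 1 also quantifies what is given up by using an offset to guard against such returns.

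The lower bound concerns the ABC posterior itself, and does not cover regression-adjusted draws. It is informative for an auxiliary maximizer only when that maximizer has a small modulus of continuity. The boundary case $\alpha=2$ is excluded throughout.

## Appendix: Proofs

Constants $c,C$ may change from line to line. They do not depend on $T$, $L$ or $\phi$, where $\phi$ ranges over $\Phi$, or over $\Phi_*$ when so stated. We take $T$ large and write $\|\cdot\|_q$ for the $L^q$ norm. An event is *overwhelming* if its complement has probability $O(T^{-k})$ for every $k$, uniformly in $\phi$.

### A.1 Preliminaries

By (2), $v^+$ has all exponential moments and $z_t$ has all moments, uniformly on $\Phi$. The bound $|1-\mathbb Ee^{iuv}|\le C|u|^\alpha$ gives, for $x\ge1$,
$$P(|v|>x)\le Cx^{-\alpha},\qquad\mathbb E\min(1,|v|/x)^2\le Cx^{-\alpha}.\tag{11}$$
For fixed $0<s<s'$ and large $x$,
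$$P(-s'x\le v\le-sx)\ge cx^{-\alpha}.\tag{12}$$
To see this, split off the Lévy jumps in the middle third of the interval. Exactly one occurs with probability of order $x^{-\alpha}$. The independent remainder is $o(x)$ in probability, by (11).

We use three standard inequalities. For martingale differences $d_s$,
$$\mathbb E\Big|\sum d_s\Big|^q\le C_q\Big\{\mathbb E\Big(\sum\mathbb E[d_s^2\mid\mathcal F_{s-1}]\Big)^{q/2}+\sum\mathbb E|d_s|^q\Big\}\quad(q\ge2)\tag{13}$$
(Burkholder, 1973), and $\mathbb E|\sum d_s|^p\le2\sum\mathbb E|d_s|^p$ for $1\le p\le2$ (von Bahr and Esseen, 1965). For independent $X_s\ge0$ and $q\ge1$, $\mathbb E(\sum X_s)^q\le C_q\{(\sum\mathbb EX_s)^q+\sum\mathbb EX_s^q\}$ (Rosenthal, 1970).

**Lemma 1.** *For every $q\ge2$, $\|\hat b-b(\phi)\|_q+\|\tilde\phi-\phi\|_q\le C_qT^{-1/2}$.*

*Proof.* We use the coupling method of Wu (2005). Let $X_t$ be any of $|z_t|$, $z_t^2$, $z_t^4$ and $z_t^2z_{t-1}^2$. Replace $(v_{t-j},w_{t-j})$ by an independent copy. We have $|e^x-e^{x'}|\le(e^x+e^{x'})\min(1,|x-x'|)$ and $\mathbb E|v|\le C$. By Hölder's inequality, $X_t$ therefore changes by at most $C\rho^{j/(2q)}$ in $L^q$.

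The same bound holds for $\mathbb E[X_t\mid\mathcal F_{t-j}]-\mathbb E[X_t\mid\mathcal F_{t-j-1}]$, where $\mathcal F_t$ is generated by the shocks up to time $t$. For fixed $j$ these are martingale differences in $t$. By (13), their sum has $L^q$ norm at most $C\sqrt T\rho^{j/(2q)}$. Sum over $j$, and use the Lipschitz definition of $\tilde\phi$. ∎

**Lemma 2.** *Let $k\ge1$ and $N=Tk^{-\alpha}\ge1$. Suppose that $|F(x)-F(x')|\le C\min(1,|x-x'|/k)$. Then, for $q\ge2$,*
$$\Big\|\sum_{t=1}^T\{F(h_t)-\mathbb EF(h_t)\}\Big\|_q\le C_q\sqrt N.$$

*Proof.* Let $d_s$, $s\le T$, be the martingale differences of the sum in the filtration of the $v_s$. Replacing $v_s$ by an independent copy gives $|d_s|\le\gamma_s+\mathbb E\gamma_s$, where
$$\gamma_s=C\sum_{j\ge(1-s)_+}\min(1,\rho^j|v_s|/k).$$
By (11) and Minkowski's inequality, $\mathbb E[|d_s|^q\mid\mathcal F_{s-1}]\le C_qk^{-\alpha}\rho^{\alpha(1-s)_+}$ for each $q\ge2$. Hence (13) bounds the $q$th moment by $C_q(N^{q/2}+N)$. ∎

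### A.2 Proofs of Theorem 1 and Corollary 1

Here $\phi\in\Phi_*$, so $N:=TL^{-\alpha}\ge T^{1-\lambda\alpha_*}$. Put a floor under the variance by defining
$$H_t=\ln(e^{h_t}+e^{-4L}),\qquad\tilde z_t=e^{H_t/2}w_t.$$
Fix $\theta$ and the innovations, and regard $h_t=\mu/(1-\rho)+\sigma\sum_{j\ge0}\rho^jv_{t-j}$ as a function of $\rho$. In this subsection, primes denote derivatives in $\rho$. Given the innovations, the log-likelihood of $\tilde{\mathbf z}$ is $\ell=-\frac12\sum_t(H_t+\tilde z_t^2e^{-H_t})$, up to a constant. At the generating value,
$$-\ell''=\tfrac12\sum_t\{(1-w_t^2)H_t''+w_t^2H_t'^2\}.$$

**Lemma 3.** *There is $C_0\ge1$ such that $J=C_0L^2N$ satisfies $\mathbb E(-\ell''-J)_+\le T^{-A}$ for large $T$.*

*Proof.* Let $p_t=e^{h_t-H_t}$. Then $H_t'=p_th_t'$ and $H_t''=p_th_t''+p_t(1-p_t)h_t'^2$. Both $|h_t'|$ and $|h_t''|$ are at most $C(1+U_t)$, where $U_t=\sum_j(1+j)^2\rho^j|v_{t-j}|$. With $X_t=p_t(1+U_t^2)$ we obtain
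$$H_t'^2+|H_t''|\le CX_t,\qquad|\ell''|\le C\sum_tX_t(1+w_t^2).\tag{14}$$

*Step 1: separating the innovations.* Since $p_t\le\min(1,e^{h_t+4L})\le e^{4+h_t/L}$ and $v=2v^+-|v|$,
$$p_t\le CR_t\exp\Big(-\frac\sigma L\sum_j\rho^j|v_{t-j}|\Big),\qquad R_t=\exp\Big(\frac{2\sigma}L\sum_j\rho^jv_{t-j}^+\Big).$$
By Jensen's inequality, $\sum_j\rho^jv_{t-j}^+$ has bounded exponential moments of every order. Hence $\|R_t\|_q\le C_q$. Because $L\ge\ln T$, the event $\max_{1\le t\le T}R_t\le e^{2\sigma}$ is overwhelming. Applying the Cauchy–Schwarz inequality to $U_t$ gives
$$X_t\le1+CR_t\sum_{j\ge0}g_j(v_{t-j}),\qquad g_j(v)=(1+j)^6(\rho^jv)^2e^{-\sigma\rho^j|v|/L}.\tag{15}$$
Now $g_j(v)\le C(1+j)^6L^2\min(1,\rho^j|v|)$, so $\|g_j(v)\|_q\le C(1+j)^6L^2\rho^{j/q}$. It follows that $\|X_t\|_q\le C_qL^2$ for every $q$. In particular, $\max_tX_t\le L^2\sqrt N$ is overwhelming.

*Step 2: summing over time.* Let $\Gamma(v)=\sum_jg_j(v)$. We claim that
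$$\Gamma(v)\le C\min(v^2,L^2)\ln^6(e+|v|/L).$$
For $|v|\le L$, drop the exponential in $g_j$. For $|v|>L$, let $n$ be the first index with $\rho^n|v|\le L$, so that $n\le C\ln(e+|v|/L)$. Writing $j=n+i$ gives
$$\Gamma(v)\le L^2(1+n)^6\sum_{i\in\mathbb Z}(1+|i|)^6\rho^{2i}e^{-\sigma\rho^{i+1}},$$
and the series is bounded. This proves the claim.

By (11), $\mathbb E\Gamma(v)^q\le C_qL^{2q-\alpha}$ for $q\ge1$. The independent sum $\sum_{s=1-T}^T\Gamma(v_s)$ thus has mean at most $CL^2N$. By (13), its centred $L^q$ norm is at most $C_qL^2\sqrt N$. This sum dominates $\sum_t\sum_{j\le T}g_j(v_{t-j})$, while the terms with $j>T$ have exponentially small total expectation. Since $T\le L^2N$, the event $\sum_tX_t\le CL^2N$ is overwhelming.

*Step 3: the return shocks.* The $w_t$ are independent of the $X_t$, and $\mathbb Ee^{sw^2}\le e^{2s}$ for $0\le s\le1/4$. Chernoff's bound gives
$$\sum_tX_tw_t^2\le2\sum_tX_t+4\sqrt N\max_tX_t$$
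with conditional probability at least $1-e^{-\sqrt N}$. By (14), $|\ell''|\le J$ is overwhelming for a suitable $C_0$. Finally $\|\ell''\|_2\le CTL^2\le CT^3$, and the Cauchy–Schwarz inequality completes the proof. ∎

*Proof of Theorem 1.* We may assume $u\le1$. Write $\omega=\omega_D(L)$ and $\tau=T^{-A}$. Let $I$ be the indicator of $\{D(\tilde{\mathbf z})\le\varepsilon+\omega\}$, and let $f=\mathbb E_\phi I$.

We have $|\tilde z_t-z_t|\le e^{-2L}|w_t|$. The event that $\mathbf w$, $\mathbf z$ and $\tilde{\mathbf z}$ all lie in $[-T,T]^T$ is overwhelming, and on it $\|\tilde{\mathbf z}-\mathbf z\|_\infty\le e^{-L}$. Hence
$$P_\phi(D\le\varepsilon)\le f+\tau\le P_\phi(D\le\varepsilon+2\omega)+2\tau.\tag{16}$$

Given the innovations, the expectation of $I$ is a Gaussian integral that is smooth in $\rho$. Its first two derivatives are bounded by $C(1+\sum_tX_t)$, whose mean is bounded uniformly in $\rho$. By Fubini's theorem, $f$ has an absolutely continuous derivative in $\rho$, and almost everywhere
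$$f'=\mathbb E(I\ell'),\qquad f''=\mathbb E\{I(\ell'^2+\ell'')\}.$$
Put $g=f+\tau$. The Cauchy–Schwarz inequality gives $f'^2\le g\,\mathbb E(I\ell'^2)$. As in the missing-information identity of Louis (1982), the score term can therefore be discarded, and Lemma 3 yields
$$(\ln g)''\ge\frac{\mathbb E(I\ell'')}g\ge-\frac{Jf+\tau}g\ge-J.$$
Thus $\ln g+J\rho^2/2$ is convex, so $g(\rho+s)+g(\rho-s)\ge2g(\rho)e^{-Js^2/2}$.

Let $\delta=\delta_T(L,\alpha)$, and note that $J\delta^2=C_0$. Integrating over $0\le s\le\delta$ gives
$$g(\rho)\le\frac C\delta\int_{\rho_-}^{\rho_+}g(x)\,dx\qquad\text{for }|\rho-\rho_0|\le\delta.$$
Integrate this over $|\rho-\rho_0|\le u\delta$, and then over $\theta$ with $\alpha\le\alpha_*$. Assumption (A2) and (16) give (3). ∎

*Proof of Corollary 1.* Call $\varepsilon$ exceptional if $Z(\varepsilon)\ge T^{-A}$ and $Z(\varepsilon+2\omega)>2Z(\varepsilon)$. The function $Z$ is nondecreasing and at most one. Each arithmetic progression with step $2\omega$ therefore contains at most $A\log_2T$ exceptional points, which proves (i).

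For (ii), take $L=\max\{1,(K+k+1)/\gamma\}\ln T$. Then $\omega\le T^{-k-1}$ and $\delta_T(L,\alpha)\asymp\delta_T(\ln T,\alpha)$. ∎

### A.3 Proof of Theorem 2

**Lemma 4.** *For each construction there is $p>1$ such that*
$$P_\phi\{|\hat\rho-\rho|>x\,\delta_T(\alpha)\}\le Cx^{-p},\qquad1\le x\le T.$$
*The bound is uniform on $\Phi$ in Construction I and on $\Phi_*$ in Construction II.*

*Proof.* Let $e_t=Y_t-\rho Y_{t-1}=\mu+\sigma v_t+\xi_t-\rho\xi_{t-1}$.

*Construction I.* Take $k\ge1$ with $N=Tk^{-\alpha}\ge1$, and let $M=\max_{1\le t<T}|Y_t|$. If $M<k$, then $|e_t|<2k$ for every even $t$ with $2\le t<T$. These $e_t$ are independent, so (12) gives $P(M<k)\le e^{-cN}$.

If $M\ge k$, the denominator in (7) is at least $\max(k,|Y_{t-1}|)^4$ for every $t$. Also
$$\frac{|Y|+|Y|^3}{\max(k,|Y|)^4}\le\frac4k\min\Big(1,\frac{1+|Y|}k\Big)^2.$$
Put $F(h)=\min\{1,(1+|h|)/k\}^2$, $\Psi_t=(1+|\xi_t|)^3F(h_t)$ and $V_t=1+|v_t|+|\xi_t|$. On $\{M\ge k\}$ we then have
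$$|\hat\rho-\rho|\le\frac Ck\sum_{t=2}^T\Psi_{t-1}V_t.$$

By (11) and Lemma 2, $\|\sum F(h_t)\|_2\le CN$. As $\xi$ is independent of $h$, Minkowski's inequality gives $\|\sum\Psi_t\|_2\le CN$. Fix $p_1$ with $1<p_1<\min_\Phi\alpha$. Since $V_t$ is independent of the past, the von Bahr–Esseen inequality gives $\mathbb E|\sum\Psi_{t-1}(V_t-\mathbb EV_t)|^{p_1}\le CN$. Hence $\|\sum\Psi_{t-1}V_t\|_{p_1}\le CN$.

Because $T^{1/\alpha}/k=N^{1/\alpha}\le N$, Markov's inequality gives
$$P(|\hat\rho-\rho|>xT^{-1/\alpha})\le e^{-cN}+C(N^2/x)^{p_1}.$$
Choose $k$ so that $N=x^\nu$, with $\nu>0$ small enough that $p=p_1(1-2\nu)>1$.

*Construction II.* Let $N=TL^{-\alpha}$. Write $Q(\rho)=\sum_{t=2}^TB_{t-1}E_t$, where
$$B_t=W(Y_t/L)e^{-a\rho\xi_t},\qquad E_t=e^{a(\mu+\sigma v_t+\xi_t)}.$$
The variable $E_t$ is independent of the past and has bounded moments of all orders. Its mean $\bar E(\phi)$ is smooth and positive. Define
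$$F(h)=\mathbb E[W((h+\xi)/L)e^{-a\rho\xi}],\qquad F_1(h)=\mathbb E[W((h+\xi)/L)(1+e^{-\xi/4})].$$
Both functions are bounded and $C/L$-Lipschitz, because $\mathbb Ee^{-s\xi}<\infty$ for $s<1/2$. As $qa=1/4$, we have $\mathbb E[B_t^j\mid h]\le F_1(h_t)$ for $1\le j\le q$.

If $W(Y_t/L)>0$, then $h_t\le-L/4$ or $\xi_t\le-L/4$. Since $h_t$ is distributed as a shifted and scaled $v$, (11) and (12) give
$$\mathbb EF_1(h_t)\le CL^{-\alpha},\qquad cN\le G(\phi)\le CN\qquad\text{on }\Phi.\tag{17}$$

On $\Phi_*$, Lemma 2 now gives $\|\sum F_1(h_t)\|_q\le CN$. Decompose
$$Q(\rho)-G(\phi)=\sum B_{t-1}(E_t-\bar E)+\bar E\sum\{B_{t-1}-F(h_{t-1})\}+\bar E\sum\{F(h_{t-1})-\mathbb EF(h_{t-1})\}.$$
Each sum has $L^q$ norm at most $C\sqrt N$. For the third this is Lemma 2. For the second, apply (13) conditionally on $h$. For the first, Rosenthal's inequality conditionally on $h$ gives $\|\sum B_t^2\|_{q/2}\le CN$, and (13) applies again.

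Next we show that
$$|G(\phi')-G(\phi)|\le C(T/L)\|\phi'-\phi\|\qquad\text{on }\Phi.\tag{18}$$
We have $G=(T-1)\bar E\,\mathbb EF(h_t)$. The characteristic function $\chi_\phi(u)=\exp\{imu+\kappa(iu)^\alpha\}$ of $h_t$ satisfies $\|\nabla_\phi\chi_\phi(u)\|\le C|u|$, because $\alpha>1$. Write $W(x)=\int\hat W(u)e^{iux}du$. Changing the law of $h_t$ then changes $\mathbb EF(h_t)$ by at most $CL^{-1}\|\phi'-\phi\|\int|u\hat W(u)|\,du$. Changing $\bar E$, or the factor $e^{-a\rho\xi}$, contributes at most $CL^{-1}\|\phi'-\phi\|$, by the argument for (17). This proves (18).

By Lemma 1, $\|G(\tilde\phi)-G(\phi)\|_q\le C\sqrt T/L\le C\sqrt N$. The relative error
$$\mathcal E=\frac{|Q(\rho)-G(\phi)|+|G(\tilde\phi)-G(\phi)|}{G(\phi)}$$
therefore satisfies $\|\mathcal E\|_q\le CN^{-1/2}$.

The support of $W$ implies that
$$Q(\beta+s)\ge e^{aLs/2}Q(\beta)\qquad(s\ge0).\tag{19}$$
By (8), $Q(\hat\rho)\le G(\tilde\phi)$ if $\hat\rho>\rho_-$, and $Q(\hat\rho)\ge G(\tilde\phi)$ if $\hat\rho<\rho_+$. Hence, on $\{\mathcal E\le1/2\}$,
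$$|\hat\rho-\rho|\le\frac2{aL}\Big|\ln\frac{Q(\rho)}{G(\tilde\phi)}\Big|\le\frac{C\mathcal E}L.$$
It follows that $\mathbb E(\hat\rho-\rho)^2\le C/(L^2N)+CN^{-q/2}$. The choice of $q$ gives $N^{-q/2}\le T^{-2}\le1/(L^2N)=\delta_T(L,\alpha)^2$. The lemma holds with $p=2$. ∎

For either construction, write $\delta=\delta_T(\alpha_0)$, $b_0=b(\phi_0)$ and $\mathcal V_T=T^{-3/2}\delta$. Define
$$d_T(\phi)=\sqrt T\|b(\phi)-b_0\|+\frac{|\rho-\rho_0|}\delta,\qquad\Delta(\mathbf z)=\sqrt T\|\hat b(\mathbf z)-b_0\|+\frac{|\hat\rho(\mathbf z)-\rho_0|}\delta.$$

**Lemma 5.** *For fixed $R$ and any $M_T\to\infty$, $\int_{d_T>M_T}P_\phi(\Delta\le R)\,\Pi(d\phi)=o(\mathcal V_T)$.*

*Proof.* By Lemma 1, the region $\|b-b_0\|>1/\ln T$ contributes $O(T^{-k})$ for every $k$. Elsewhere, (5) gives $|\alpha-\alpha_0|\le C/\ln T$. There Lemma 4 applies, and $\delta_T(\alpha)\asymp\delta$.

Use the coordinates $s=\sqrt T(b-b_0)\in\mathbb R^3$ and $x=(\rho-\rho_0)/\delta$, in which the prior density is at most $C\mathcal V_T$. For every $n$ and every $\nu\in(0,1)$, Lemmas 1 and 4 give
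$$P_\phi(\Delta\le R)\le C_{R,n}\min\{(1+\|s\|)^{-n},(1+|x|)^{-p}\}\le C_{R,n}(1+\|s\|)^{-n\nu}(1+|x|)^{-p(1-\nu)}.$$
Choose $\nu$ with $p(1-\nu)>1$, and then $n>3/\nu$. The bound is integrable on $\mathbb R^4$, so its integral over $\|s\|+|x|>M_T$ tends to zero. ∎

*Proof of Theorem 2.* We compare numerator and denominator, as in Frazier *et al.* (2018). By Lemmas 1 and 4, $\Delta(\mathbf r)=O_P(1)$ and $\delta_T(\tilde\alpha(\mathbf r))/\delta\to1$ in probability. Work on the event that $\Delta(\mathbf r)\le R$ and that this ratio lies in $[1/2,2]$.

Consider the parameters with $\|b(\phi)-\hat b(\mathbf r)\|\le T^{-1/2}$ and $|\rho-\hat\rho(\mathbf r)|\le\delta$. For large $T$ they have prior mass at least $c\mathcal V_T$, since $\phi_0$ is interior. By Lemmas 1 and 4, each satisfies $P_\phi(D\le\varepsilon_*)\ge1/2$ for a sufficiently large $\varepsilon_*$. Neither $c$ nor $\varepsilon_*$ depends on $R$. Hence $Z(\varepsilon_*)\ge c\mathcal V_T$.

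Acceptance at a tolerance $\varepsilon\le2\varepsilon_*$ implies $\Delta(\mathbf z)\le R+6\varepsilon_*$. Lemma 5 thus gives $\Pi_\varepsilon(d_T>M_T)\to0$, uniformly over $\varepsilon\in[\varepsilon_*,2\varepsilon_*]$. Now let $R\to\infty$. Contraction follows because $\phi\mapsto(b,\rho)$ is bi-Lipschitz and $\delta\le T^{-1/2}$.

It remains to prove (9). Let $s=\|\mathbf z-\mathbf z'\|_\infty\le1$. The function $z\mapsto W(\ln z^2/L)|z|^{-2a\beta}$ vanishes for $|z|<e^{-L/2}$, and its supremum and Lipschitz constant are at most $Ce^L$. On the cube, the sample moments are $CT^3$-Lipschitz. Writing $G_{\mathbf z}=G(\tilde\phi(\mathbf z))$ and using (17) and (18), we obtain
$$\sup_\beta|Q_{\mathbf z}(\beta)-Q_{\mathbf z'}(\beta)|\le CT^2e^Ls^{2a},\qquad|G_{\mathbf z}-G_{\mathbf z'}|\le CT^4s,\qquad G_{\mathbf z}\ge c/T.$$
Suppose that $\hat\rho(\mathbf z')-\hat\rho(\mathbf z)=x>0$. By (19),
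$$G_{\mathbf z}(1+aLx/2)\le Q_{\mathbf z}(\hat\rho(\mathbf z'))\le G_{\mathbf z'}+CT^2e^Ls^{2a},$$
so $x\le CT^5e^Ls^{2a}$. Since $1/\delta_T(\tilde\alpha)\le T$, we get $|D(\mathbf z)-D(\mathbf z')|\le CT^6e^Ls^{2a}\le e^{8L}s^{2a}$. ∎

### A.4 Proof of Theorem 3

*Changing $\rho$.* Keep $\theta$ fixed and condition on the innovations. The two laws are then products of centred normal laws, whose log-variances differ by amounts $\Delta_t$ with
$$|\Delta_t|\le C|\rho-\rho'|\Big\{1+\sum_j(1+j)\rho_+^j|v_{t-j}|\Big\}.$$
The squared Hellinger distance of the $t$th pair is at most $C\Delta_t^2$. The conditional total variation distance is thus at most $C(\sum\Delta_t^2)^{1/2}$. Truncating at $T^{1/\alpha}$ and using (11) gives $\mathbb E(\sum_{t=1}^Tv_t^2)^{1/2}\le CT^{1/\alpha}$. Minkowski's inequality now yields the first term of (10).

*Changing $\theta$.* With $\rho$ fixed, the variables $h_1,h_2-\rho h_1,\dots,h_T-\rho h_{T-1}$ are independent and stable. Their location, scale and index $\vartheta$ are Lipschitz in $\theta$. It suffices to show that the stable density $p_\vartheta$ is Lipschitz in Hellinger distance on compact parameter sets.

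The characteristic function and its first two $\vartheta$-derivatives are $C^1$ in $u$ and decay rapidly. Their second $u$-derivatives are integrable, being $O(|u|^{\alpha-2}\ln^2|u|)$ at zero. Two integrations by parts therefore bound $p_\vartheta(x)$ and its first two $\vartheta$-derivatives by $K(x)=C/(1+x^2)$.

We now use the argument of Glaeser (1963). Along any unit direction in $\vartheta$, and for $|t|\le t_0$, we have $0\le p+t\,\partial p+t^2K/2$. Taking $|t|=t_0\sqrt{p/K}$ gives $|\partial p|\le C\sqrt{pK}$. Hence $|\sqrt{p_\vartheta}-\sqrt{p_{\vartheta'}}|\le C\sqrt K\|\vartheta-\vartheta'\|$. Since $K$ is integrable, (10) follows.

*Contraction.* We use the standard testing argument (van der Vaart, 1998, Chapter 10), with $\Delta$ from Construction I. For small $s>0$ let
$$U=\{\phi:\sqrt T\|\theta-\theta_0\|+T^{1/\alpha_0}|\rho-\rho_0|\le s\},$$
so that $\Pi(U)\ge cs^4\mathcal V_T$. Let $\bar P$ be the prior mixture of the $P_\phi$ over $U$. By (10), $\|\bar P-P_{\phi_0}\|_{TV}\le Cs$. The prior predictive law dominates $\Pi(U)\bar P$, and hence
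$$\mathbb E_{\phi_0}\Pi(d_T>M_T\mid\mathbf r)\le P_{\phi_0}(\Delta>R)+Cs+\frac1{\Pi(U)}\int_{d_T>M_T}P_\phi(\Delta\le R)\,\Pi(d\phi).$$
The last term tends to zero by Lemma 5. Let $R\to\infty$ and $s\to0$. ∎

### A.5 Proof of Theorem 4

On $[-T,T]^T$ we have $x_t\ge c$. Both $x_t$ and $\partial_\beta x_t$ are $O(T^2)$, with Lipschitz constants $O(T)$. Hence $\omega:=\omega_D(L)\le CT^5e^{-L}$. We show that, for some fixed $n$ and all $\varepsilon\le\varepsilon_0$ and $\omega\le1$,
$$Z(\varepsilon+2\omega)-Z(\varepsilon)\le C\omega^{1/n}+T^{-A}.\tag{20}$$

Write $z_t^2=\zeta y_t^2$ with $\zeta=e^m$. The law of $\mathbf y$ does not involve $\mu$. By Lemma 1 the event $T^{-1}\sum y_t^4\le C$ is overwhelming, and we fix $\mathbf y$ in it.

Then $x_t=x_t^0+\zeta x_t^1$, where $c\le x_t^0\le C$, $\|\partial_\beta x_t^0\|\le C$ and $x_t^1\ge0$. For some fixed $\nu<1$, the quantities $y_t^2$, $x_t^1$ and $\|\partial_\beta x_t^1\|$ are at most $CV_t$, where $V_t=\sum_{j=0}^{t-1}\nu^jy_{t-j}^2$. Also $T^{-1}\sum V_t^2\le C$.

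For $\operatorname{Re}\zeta>0$ we have $|x_t|\ge c$. The score $S(\zeta)$ is therefore holomorphic there, and
$$\|S(\zeta)-S(0)\|\le C(|\zeta|+|\zeta|^2).$$
Since $\partial x_t^0/\partial\beta_1\ge1$ for $t\ge2$, the first coordinate of $S(0)$ is at most $-c$. We can thus fix $\varepsilon_0>0$ with $S(0)^\top\Sigma S(0)\ge4\varepsilon_0^2$.

For $\varepsilon\le\varepsilon_0$ let $F(m)=S(e^m)^\top\Sigma S(e^m)-\varepsilon^2$. Choose a fixed interval $[m_1,m_2]$ that contains the range of $m$, with $m_1$ so negative that $|F(m_1)|\ge\varepsilon_0^2$. On the rectangle $m_1-1<\operatorname{Re}m<m_2+1$, $|\operatorname{Im}m|<1$, the function $F$ is holomorphic and bounded by $C$.

Map this rectangle conformally onto the unit disc, sending $m_1$ to zero. Take a smaller concentric open disc containing the image of $[m_1,m_2]$. By Jensen's formula, $F$ has at most a fixed number $n$ of zeros in that disc. Dividing by their Blaschke product for that disc gives a zero-free function $F_*$ with $|F_*|\le C$ and $|F_*(0)|\ge\varepsilon_0^2$. Harnack's inequality for $\ln(C/|F_*|)$ then gives
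$$|F(m)|\ge c\prod_i|m-\zeta_i|\qquad\text{on }[m_1,m_2],$$
where the $\zeta_i$ are the corresponding zeros in the rectangle. Consequently, $\{m\in[m_1,m_2]:|F(m)|\le s\}$ has measure at most $Cs^{1/n}$.

If $\varepsilon<D\le\varepsilon+2\omega$, then $|F(m)|\le C\omega$. Integrating first over $\mu=(1-\rho)m$, and then over $\mathbf y$ and the other parameters, proves (20).

Take $L=C_1\ln T$ with $C_1$ so large that the right side of (20) is at most $2T^{-A}$. When $Z(\varepsilon)\ge T^{-A}$, the ratio in (3) is at most four, and (4) follows.

Finally, by (4) the interval $|\rho-\rho_0|\le T^{-1/\alpha_0}\ln T$ has ABC posterior mass $O\{T^{1/2-1/\alpha_0}(\ln T)^{3/2}\}=o(1)$. By Theorem 3, its exact posterior mass tends to one in probability. ∎
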